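# The Search Horizon Needed for Locally Optimal Real-Time Decisions

Claude

*Autonomous unpublished manuscript*

ABSTRACT

*On a tree, Real-Time-A\* always moves toward the best frontier node, although it consults only values stored next to its position. We determine how far this result extends to undirected graphs with n nodes. Consider any problem solver with a fixed lookahead depth that carries O(log n) bits, stores O(log n) bits per node, and can use whatever is stored within a given horizon. We prove that, up to polylogarithmic factors, a single cycle can force a horizon of n^{1/2} if every decision is to be locally optimal. A planar graph with unit costs and a consistent heuristic can force a horizon of n^{2/3}. These bounds allow randomization and unlimited computation. We also present a deterministic algorithm that matches them, the first on graphs of bounded treewidth and the second on all graphs. Consequently, on every class of graphs closed under taking minors and attaching leaves, the exponent of the required horizon is exactly 0, 1/2 or 2/3. Finally, we show that no deterministic algorithm makes locally optimal decisions on all graphs in constant time per move, even with random access to unlimited memory.*

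## 1. Introduction

A real-time problem solver has to act before it has seen a solution. It cannot be expected to follow a shortest path, but it can be asked to make the best use of what it has seen. Each node on the frontier of the explored region offers an estimated solution cost: the cost of traveling there plus its heuristic value. A move is *locally optimal* if it starts along a path that minimizes this estimate.

### 1.1. Decisions on trees

Korf [1] proved that Real-Time-A\* (RTA\*) makes only locally optimal moves on a tree. The best frontier node may be arbitrarily far away, yet the algorithm reads only the values stored at its neighbors. When it leaves a node, one number summarizes everything behind it, and that number stays correct until it returns.

### 1.2. Decisions on graphs

On a graph with cycles, the problem solver can reenter a region from another side, so stored summaries become outdated. A modification of RTA\* for graphs appears in [2], and [1] describes the question as still under study. Pemberton and Korf [3] obtain locally optimal decisions by propagating changes through the explored graph, possibly through all of it. Later lower bounds in real-time search concern the number of moves made by particular families of algorithms [4, 5].

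This leaves open whether distant information is really needed, or whether a better choice of stored values would restore the behavior on trees. We know of no earlier lower bound on how far the problem solver must look, and of no sublinear upper bound.

### 1.3. The required horizon

We answer this question up to polylogarithmic factors. For a fixed lookahead depth, and with $O(\log n)$ bits in each node and in the problem solver, the worst-case horizons are as follows.

| Undirected problem spaces | Necessary and sufficient horizon |
|---|---|
| Cycles of bounded length | constant |
| One cycle, or any fixed treewidth above one | $n^{1/2}$ |
| Planar graphs, or all graphs | $n^{2/3}$ |

We also determine how the horizon trades off against memory. For example, with a horizon below $\sqrt n$, the memory that the problem solver can carry along must amount to $\Omega(n)$ bits, even on graphs of degree four. Within a logarithmic factor, that is a complete map.

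## 2. Search with a Limited Horizon

A problem consists of a connected undirected graph with at most $n$ nodes, an initial node, a goal node, edge costs $c$, and a heuristic function $h$ that is zero at the goal. Nodes have distinct names from $\{1,\dots,n\}$. Costs are positive integers and heuristic values are nonnegative integers, all bounded by a fixed polynomial in $n$. *Hops* count edges regardless of cost, and the radius of a ball is measured in hops.

Fix a *lookahead depth* $d\ge1$. On arriving at a node, the problem solver expands every node that it can reach in fewer than $d$ hops without meeting the goal. The *known graph* $H$ consists of all nodes expanded so far, with their edges and neighbors. Its unexpanded nodes form the *frontier*. Let $\operatorname{dist}$ denote the cost of a cheapest path in $H$, and put

$$F(x)=\min\{\operatorname{dist}(x,z)+h(z): z\text{ on the frontier}\}.$$

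The *value* of a move from $x$ to $y$ is $c(x,y)+F(y)$. The move is locally optimal if its value is $F(x)$. On a tree this is the criterion of [1, Theorem 2]. Between expansions, locally optimal moves decrease $F$, so they eventually reach the goal.

Each node has a *record* of $w\ge2$ bits, and the problem solver has a *register* of $s$ bits. All are initially blank. A problem solver with *horizon* $r\ge d$ sees the part of $H$ within $r$ hops, including names, costs, heuristic values, frontier status and records. It may compute without limit, toss coins, and rewrite its register and the visible records. It then makes one move. It knows $n$, and has no other memory.

We call the problem solver *correct* if, on each problem, all of its moves are locally optimal with probability at least $2/3$. RTA\* is correct on trees with $r=d$ and $w=O(\log n)$. Our lower bounds hold for every $d$ from $1$ to $r$.

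### 2.1. Steering the problem solver

To prove a lower bound we must control where a correct problem solver goes, however it breaks ties. Suppose that costs are one and that the goal has not been generated. A node is then on the frontier exactly when it is $d$ hops from the nearest visited node. In particular, $F\ge d$ at every visited node.

**Lemma 1.** *In this situation, let a path of $d$ edges lead from the current node $x$ to a frontier node $z$. Its first edge is the only locally optimal move in each of the following cases.*

*(i) $h(z)=0$, and every other edge at $x$ either leads to a visited node or begins a path of $d$ edges, with interior nodes of degree two, whose last node is expanded or has positive heuristic value.*

*(ii) $h(z)=1$, and $x$ has only one other neighbor, which has been visited, as have all of its neighbors.*

**Proof.** In case (i) the indicated move has value $d$. A move to a visited node has value at least $d+1$. Any other move could have value $d$ only if its path of $d$ edges ended at a frontier node with heuristic value zero, which is excluded. In case (ii) the indicated move has value at most $d+1$, and the alternative at least $d+2$. □

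### 2.2. Carrying information

We also use the standard bound for augmented indexing, which goes back to [6].

**Lemma 2.** *Alice holds $X\in\{0,1\}^K$. Bob holds $i$ and $X_1,\dots,X_{i-1}$. They share random bits. If one message of $b$ bits from Alice lets Bob determine $X_i$ with probability at least $2/3$ on every input, then $b\ge K/13$.*

**Proof.** Let $X$ be uniform. By Fano's inequality, the message carries at least $1/13$ bit of information about $X_i$, given the earlier bits and the shared randomness. Summing over $i$ by the chain rule gives the bound. □

## 3. A Single Cycle

The smallest departure from a tree is one additional edge. Suppose that the problem solver walks around a long cycle and then starts a second lap. Its decisions now depend on what lies ahead, but the records around it were written before it had seen that part of the cycle. The missing information must have been carried all the way around.

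**Theorem 1.** *A problem solver that is correct on all graphs with exactly one cycle, maximum degree three, unit costs and an admissible heuristic has $s+rw=\Omega(n/r)$.*

**Proof.** Given $X\in\{0,1\}^K$ and $i$, let $\ell=4r$ and $N=(2K+4)\ell$. Take a cycle with positions $0,\dots,N-1$, and start at position $2d-1$. Position $d-1$ has heuristic value one. For $k=1,\dots,K$, attach at position $k\ell$ a path of $d$ edges ending in a leaf $z_k$. At position $N-\ell$, attach a path of $d$ edges ending in a *decoy* $\delta$, and continue it for $N$ more edges to the goal. Set

$$h(z_k)=2k\ell+2X_k,\qquad h(\delta)=(i+1)\ell+1,$$

and let all other values be zero. Every positive value is at most $N$ and belongs to a node at least $N$ edges from the goal, so $h$ is admissible. There are $O(Kr)$ nodes.

Apply Lemma 1 with $z$ equal to the node $d$ positions ahead. Case (i) holds at positions $2d-1,\dots,N-2$, and case (ii) at position $N-1$. The problem solver therefore walks forward to position $0$. The frontier is then $\{z_1,\dots,z_K,\delta\}$.

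Now suppose that it stands at position $(k-1)\ell$, where $k\le i$, having expanded $z_1,\dots,z_{k-1}$ and no later leaf. All attachment points lie in an arc shorter than $N/2$, so no cheapest path goes around the far side. The best remaining leaf is $z_k$, and its estimate minus that of the decoy is

$$\big(\ell+d+h(z_k)\big)-\big(k\ell+d+h(\delta)\big)=(k-i)\ell+2X_k-1.$$

For $k<i$ this is negative. The problem solver walks to position $k\ell$, takes one step toward $z_k$, which expands it, and steps back. By induction it reaches position $(i-1)\ell$. There it moves forward if $X_i=0$, and backward if $X_i=1$.

Alice simulates the first lap until the problem solver arrives at position $N/2$. She does not need $i$, since $\delta$ has not been generated. She sends the register and the $2r+1$ records within $r$ hops of that position. Bob continues the simulation through the decisive move.

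Besides those records and blank ones, Bob needs only the records at positions up to $(i-1)\ell+r$ and on the first $i-1$ attached paths. In Alice's simulation, none of these was changed after the problem solver passed position $(i-1)\ell+2r$. At that time $z_i$ had not been generated. Bob can therefore reproduce them by repeating that part of the run, using $X_1,\dots,X_{i-1}$ and the shared random bits.

Bob learns $X_i$ whenever all moves are locally optimal. Lemma 2 gives $s+(2r+1)w\ge K/13$. We can take $K=\Theta(n/r)$ unless $r=\Omega(n)$, in which case the claim is trivial. □

For $s,w=O(\log n)$, the horizon must thus be $\Omega(\sqrt{n/\log n})$.

## 4. Many Cycles

A graph has room for about $n/r$ places that are out of sight of one another. The previous section made the problem solver carry one bit for each such place. We now make it carry one bit for each *pair* of them.

### 4.1. Storing a matrix in distances

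An *encoder* assigns to each $K\times K$ matrix $M$ of zeros and ones a connected unit-cost graph with terminals $a_1,\dots,a_{2K}$. The distance from $a_i$ to $a_{K+j}$ must be $D_{ij}-2M_{ij}$, where $D_{ij}$ is independent of $M$. Degrees must be at most four, and at most two at the terminals. The planar encoder below is a version of the constructions of Gavoille, Peleg, Pérennes and Raz [7] and of Abboud and Dahlgaard [8].

**Lemma 3.** *Let $K\ge2$ be a power of two. There is an encoder with $O(K^2)$ nodes and diameter $O(\log K)$. There is also a planar encoder with $O(K^3)$ nodes and diameter $O(K^2)$, whose terminals lie in order on the outer face.*

**Proof.** For the first encoder, make each terminal the root of a complete binary tree with $K$ leaves. Join leaf $j$ of $a_i$ to leaf $i$ of $a_{K+j}$ by a path of $3-2M_{ij}$ edges. The direct route between these terminals has length $2\log_2K+3-2M_{ij}$. Any other route uses at least three joining paths and has length at least $2\log_2K+7$.

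For the second, take a $K\times K$ grid with rows numbered downward. Extend column $i$ upward by one segment to $a_i$, and row $j$ rightward by one segment to $a_{K+j}$. Subdivide each vertical segment into $6K$ edges, and each horizontal segment of row $y$ into $6K+4(K-y)$ edges. If $M_{xy}=1$, add a shortcut at the crossing of column $x$ and row $y$. It joins the node two edges above the crossing to the node one edge to its right.

Let $D_{ij}$ be the length, without shortcuts, of the route down column $i$ and along row $j$. This route has $j$ downward segments and $q=K+1-i$ rightward segments. Any simple path from $a_i$ to $a_{K+j}$ determines a walk along segments. Its length is at least their total length, less two for each turn between the upper and right segments of a crossing with a shortcut. The route just described can be followed in exactly $D_{ij}-2M_{ij}$ edges. We show that every other walk needs at least $D_{ij}$.

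If the walk goes only down and right, then $p\ge1$ of its horizontal segments lie above row $j$. These add at least $4p$, and there are at most $p+1$ turns that save two. The net change is nonnegative.

Otherwise the walk has $j+q+t$ segments with $t\ge2$, and goes at most $t/2$ rows below row $j$. Any $j$ of its downward segments and $q$ of its rightward segments therefore total at least $D_{ij}-2tK$. The remaining segments total at least $6Kt$. There are at most $2K+t\le(K+1)t$ turns. The length is thus at least $D_{ij}+t(2K-2)$. □

### 4.2. The lower bound

The construction controls the order in which the problem solver learns things. It first explores many long corridors. It then discovers the matrix at their upper ends, and leaves by a single narrow path. Only when it reaches the lower ends does it learn which entry of the matrix matters.

The heuristic takes only the values zero and one. With unit costs, such a function is consistent and admissible.

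**Theorem 2.** *A problem solver that is correct on all graphs with maximum degree four, unit costs and heuristic values in $\{0,1\}$ has*

$$s+rw=\Omega\big(\min\{n,\;n^2/r^2\}\big).$$

*If it is required to be correct only on the planar graphs among these, then*

$$s+rw=\Omega\big(\min\{n^{2/3},\;n^2/r^2\}\big).$$

**Proof.** Take an encoder from Lemma 3. Let $R$ be the larger of $r$ and its maximum diameter, and put $m=2K$ and $L=100R$. Given $M$ and a pair $(i,j)$, build the following graph.

1. There are $m$ *corridors*. Corridor $k$ is a path of $20R$ edges from its top $t_k$ to its bottom $b_k$.
2. *Connectors* of $L$ edges join $b_1$ to $b_2$, $t_2$ to $t_3$, $b_3$ to $b_4$, and so on. With the corridors they form a path $S$ from the initial node $t_1$ to $t_m$.
3. A *link* of $2R$ edges joins each $t_k$ to terminal $a_k$ of the encoder for $M$. The encoder and links form a subgraph $\Gamma$ of diameter at most $5R$.
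4. A path $Q$ starts at the node $p$ of corridor $m$ that is $7R$ edges below $t_m$. It passes through nodes $q_m,q_{m-1},\dots,q_{i+1},q_1,q_2,\dots,q_i$, with $q_{K+j}$ omitted, and ends at $q_i$. These nodes divide $Q$ into *stretches* of $L$ edges.
5. For $k\ne K+j$, a *rung* of $2d-1$ edges joins $b_k$ to $q_k$. At $b_{K+j}$ we instead attach a path of $d$ edges ending in a leaf $\tau$, the *target*.
6. Let $\theta=44R+2d-2+D_{ij}$, which is at most $47R$. At the node of $Q$ that is $\theta$ edges before $q_i$, we attach a path of $d$ edges ending in a decoy $\delta$. The goal is a leaf attached to $\delta$.

The following nodes are *markers*: the node $d$ edges from $t_k$ on each link, the node $d$ edges from $p$ on $Q$, the node $d$ edges from $b_k$ on each rung, and $\tau$ and $\delta$. Markers have heuristic value one, and all other nodes have value zero.

With the planar encoder the whole graph is planar. Draw the corridors vertically from left to right, with $\Gamma$ above them. Let $Q$ descend on the right and run leftward through $q_m,\dots,q_{i+1}$. It then passes beneath the remaining rungs and turns back through $q_1,\dots,q_i$.

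We follow a run in which all moves are locally optimal.

*Exploring the corridors.* At each node of $S$ before $t_m$, let $z$ be the node $d$ edges ahead, continuing onto link $m$ if necessary. It is on the frontier and is not a marker. Every side branch has a marker at depth $d$. By Lemma 1(i), the problem solver follows $S$ to $t_m$. Nothing that it sees depends on $M$, $i$ or $j$.

*Exploring the matrix.* Suppose that the current node $x$ is in $\Gamma$ and that some node of $\Gamma$ is unexpanded. The first unexpanded node on a shortest path to it within $\Gamma$ is on the frontier, so $F(x)\le5R+1$. A simple path that leaves $\Gamma$ needs at least $7R$ edges to reach a frontier node or to return. Hence the problem solver stays in $\Gamma$ until all of it has been expanded.

The frontier now consists of the marker near $p$, at distance at most $12R+d$, and the markers below the corridors, at distance at least $20R+d$. The problem solver therefore goes through $\Gamma$ to $t_m$, descends to $p$, and enters $Q$.

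*Following $Q$.* At an interior node of $Q$, let $z$ be the node $d$ edges ahead, continuing onto rung $i$ if necessary. Since rungs have $2d-1$ edges, $z$ is at least $d$ hops from every $b_k$, and is on the frontier. It can be a marker only when the next node is some $q_k$, and then Lemma 1(ii) applies. Otherwise Lemma 1(i) applies, because $\delta$ is a marker and the node $d$ edges up any rung has already been expanded. The problem solver thus follows $Q$ to $q_i$.

*The decision.* The frontier is now $\{\tau,\delta\}$, and both nodes have heuristic value one. The path back along $Q$ to $\delta$ has length $\theta+d$. The best path to $\tau$ through rung $i$, corridor $i$, $\Gamma$ and corridor $K+j$ has length

$$(2d-1)+44R+(D_{ij}-2M_{ij})+d=\theta+d+1-2M_{ij}.$$

Both lengths are at most $48R$. Any other route to $\tau$ contains a whole connector or stretch. Any other route to $\delta$ contains the remaining $L-\theta\ge53R$ edges of the last stretch. The problem solver therefore enters the rung if and only if $M_{ij}=1$.

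*The message.* Give fixed names to the nodes of $S$, the links, the first $3R$ edges of $Q$, and the first $d$ edges below each $b_k$. Name the rest of the encoder from one reserved block of names, and the remaining nodes from another. Let $o$ be the node $2R$ edges along $Q$.

Alice holds $M$, and Bob holds $(i,j)$. Both simulate the walk along $S$ with the same random bits. Alice continues until the problem solver arrives at $o$, which does not require $i$ or $j$. She sends the register and the records of the $2r+1$ nodes within $r$ hops of $o$. Bob continues from there.

Bob sees only nodes within $r$ hops of the part of $Q$ from $o$ onward, and none of these is in $\Gamma$. After the walk along $S$, Alice changed only records within $r$ hops of $\Gamma$, of the top $7R$ edges of corridor $m$, or of the part of $Q$ up to $o$. The two regions meet only in the nodes whose records she sent. Bob can therefore complete the simulation and learn $M_{ij}$. Lemma 2, applied to the $K^2$ entries of $M$, gives

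$$s+(2r+1)w\ge K^2/13.$$

The graph has $O(K^2+Kr)$ nodes with the first encoder, and $O(K^3+Kr)$ with the second. Choose $K=\Theta(\min\{\sqrt n,n/r\})$ and $K=\Theta(\min\{n^{1/3},n/r\})$, respectively. As before, the case $r=\Omega(n)$ is trivial. □

For $s,w=O(\log n)$, the horizon must be $\Omega(n^{2/3}/\log^{1/3}n)$ in general, and $\Omega(n^{2/3}/\log n)$ on planar graphs.

## 5. Landmark-RTA\*

Could a more elaborate construction force a linear horizon? It cannot, because the distances among about $n/r$ well-chosen nodes, together with one further number for each, are all that needs to be carried. We call the resulting algorithm *Landmark-RTA\**. The use of such nodes to assemble long shortest paths from short ones is due to Ullman and Yannakakis [9].

A *landmark rule* with parameters $K$, $\rho\ge1$ and $T$ selects at most $K$ *landmarks* in each known graph, subject to two conditions.

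- (a) Whether a node is a landmark is determined by the ball of radius $T$ around it.
- (b) From any node to any other there is a cheapest path which, when cut at its landmarks, falls into pieces that each stay within $\rho$ hops of their first node.

Let $\operatorname{dist}_\rho(a,v)$ be the cost of a cheapest path from $a$ to $v$ inside the ball of radius $\rho$ around $a$. Let $e(a)$ be the minimum of $\operatorname{dist}_\rho(a,z)+h(z)$ over the frontier nodes of that ball. Both are infinite when there is no candidate. The algorithm maintains a *table* containing the landmarks, their values $e(a)$, and their exact pairwise distances in $H$.

### 5.1. Correctness of Landmark-RTA\*

One expansion can change the distance between two landmarks that are both far out of sight. Nevertheless, the old table and the visible part of the graph determine the new table.

**Lemma 4.** *Given a landmark rule, Landmark-RTA\* can make every move locally optimal, provided that $r\ge d+2\rho+2T$ and that the table can be encoded in $s+(r-1)(w-1)$ bits.*

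**Proof.** Suppose that arrival at $x$ changes the known graph from $H$ to $H'$. Every new node, newly expanded node and endpoint of a new edge is within $d$ hops of $x$ in $H'$. Call a node *near* if it is within $d+\rho+T$ hops of $x$.

If $a$ is not near, its ball of radius $\rho+T$ is unchanged. So are $e(a)$ and the landmark status of every node within $\rho$ hops of $a$. If $a$ is near, this ball is visible. The algorithm can therefore compute the new landmarks and their values $e(a)$.

To obtain the distances, form a directed graph on the new landmarks. If $a$ and $b$ were also landmarks of $H$, include an arc with their old distance. If $a$ is near, include an arc from $a$ to $b$ of cost $\operatorname{dist}_\rho(a,b)$, computed in $H'$. Every finite arc cost is the cost of a path in $H'$.

Conversely, take a cheapest path between two new landmarks as in (b), and consider a piece from $a$ to $b$. If $a$ is near, an arc of the second kind costs no more than the piece. Otherwise the piece lies in $H$ and both of its ends were landmarks there, so an arc of the first kind costs no more. Distances in the directed graph therefore equal distances in $H'$.

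For each neighbor $y$ of $x$, splitting an optimal path at its first and last landmarks gives

$$F(y)=\min\Big\{e(y),\ \min_{a,b}\big[\operatorname{dist}_\rho(y,a)+\operatorname{dist}(a,b)+e(b)\big]\Big\},$$

where $a$ and $b$ range over landmarks. Every term is visible or in the table. The algorithm moves to the neighbor minimizing $c(x,y)+F(y)$, breaking ties by name.

It remains to carry the table. The algorithm erases the old copy and chooses $r-1$ nodes within $r-2$ hops. It flags each with one bit, and writes the table into the register and the rest of their records, in order of name. All of them are visible after the move. Such nodes exist unless the known graph has fewer than $r-1$ nodes. In that case nothing is stored, because the whole of the next known graph will be visible, as it is at the start. □

### 5.2. Choosing the landmarks

Random landmarks are the simplest. Draw $K=\lceil5(n/\rho)\ln n\rceil$ names independently when the table is first stored, and keep them with it. Then $T=0$.

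The locally optimal run that breaks ties by name does not depend on this sample, and has at most $n$ different known graphs. Fix a cheapest path for each ordered pair of nodes in each of them. These paths contain at most $n^4$ runs of $\rho$ consecutive nodes, and the sample misses a given run with probability at most $n^{-5}$. Thus (b) holds throughout with probability at least $1-1/n$.

For a deterministic rule we use ball carving, as in [10], scheduled by the method of Ghaffari, Kuhn and Maus [11]. We need the following form of a theorem of Rozhoň and Ghaffari [12, Theorem 1.2]. The nodes of any graph with distinct names from $\{1,\dots,n\}$ can be given $O(\log n)$ colors so that each connected component of each color has diameter $O(\log n)$, and the color of a node is determined by the ball of radius $(\log n)^{O(1)}$ around it.

**Lemma 5.** *For $0<\varepsilon\le1$, there is a deterministic landmark rule with $K\le\varepsilon n$ and $\rho,T\le\varepsilon^{-1}(\log n)^{O(1)}$.*

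**Proof.** Put $\lambda=\lceil2\varepsilon^{-1}\ln n\rceil$, and consider the nodes in some order. If a node $v$ has not yet been removed, let $B_t$ be its ball of radius $t$ in the remaining graph. Take the least $t$ with $|B_{t+1}|\le(1+\varepsilon)|B_t|$. Since $(1+\varepsilon)^\lambda\ge n$, we have $t\le\lambda$. Make the nodes of $B_{t+1}\setminus B_t$ landmarks, and remove $B_{t+1}$.

The inner balls $B_t$ are disjoint, so there are at most $\varepsilon n$ landmarks. Every connected set of non-landmarks lies in one inner ball. Hence (b) holds with $\rho=2\lambda+2$.

To obtain (a), apply the coloring theorem to the graph in which two nodes are adjacent when they are within $2\lambda+2$ hops in $H$. Order the nodes by color, and then by name. The step for $v$ examines and changes only nodes within $\lambda+1$ hops of $v$, so steps in different components of one color do not interact. The state of a node after one color is therefore determined by the names, colors and earlier states within $O(\lambda\log n)$ hops. There are $O(\log n)$ colors, so $T=\lambda(\log n)^{O(1)}$. □

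### 5.3. Efficiency of Landmark-RTA\*

**Theorem 3.** *With $s=0$ and $w=O(\log n)$, all moves can be made locally optimal*

*(i) on every graph, with probability at least $1-1/n$ and horizon $d+O((n\log n)^{2/3})$;*

*(ii) on every graph, deterministically, with horizon $d+n^{2/3}(\log n)^{O(1)}$;*

*(iii) on graphs of any fixed treewidth, deterministically, with horizon $d+n^{1/2}(\log n)^{O(1)}$.*

**Proof.** The table occupies $O(K^2\log n)$ bits. By Lemma 4, part (i) follows from the random rule with $\rho=\lceil(n\log n)^{2/3}\rceil$. Part (ii) follows from Lemma 5 with $\varepsilon=n^{-2/3}$.

For part (iii), take $\varepsilon=n^{-1/2}$. It suffices to encode the table in $O(K\log n)$ bits, which a standard argument does. In a rooted tree decomposition of $H$ of bounded width, mark one bag containing each landmark, and then all lowest common ancestors of marked bags. At most $2K$ bags are marked. Each component of unmarked bags borders either one marked bag, or a marked bag and its nearest marked ancestor.

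Let $Z$ be the union of the marked bags. A path between nodes of $Z$ with no interior node in $Z$ therefore has its ends in one marked bag, or in a marked bag and its nearest marked ancestor. There are $O(K)$ such pairs of ends. Joining each pair by an edge of cost equal to its distance gives a graph with $O(K)$ edges that preserves all landmark distances. The algorithm can find some graph with these properties by exhaustive search, and store it in place of the distances. □

The same algorithm settles the tradeoff between horizon and memory. Let $r\ge2d$. Choosing $\varepsilon=(\log n)^{O(1)}/r$, whenever this is at most one, shows that $s+rw=(n/r)^2(\log n)^{O(1)}$ suffices. On graphs of bounded degree, $O(n\log n)$ bits also suffice, since the whole known graph can be carried. The first bound of Theorem 2 is therefore tight up to polylogarithmic factors for all horizons from $2d$ to $n$.

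## 6. Horizon versus Graph Structure

### 6.1. Short cycles

The cycle in Theorem 1 is long, and this is essential. If all cycles are short, the idea of RTA\* can be applied to the tree of *blocks*, that is, of bridges and maximal two-connected subgraphs.

**Theorem 4.** *If no cycle has more than $\gamma$ edges, where $\gamma\ge3$, then a deterministic problem solver is correct with $s=0$, $w=O(\log n)$ and horizon $d+2\gamma$.*

**Proof.** Let $x$ be the current node. For $u\ne x$, let $V(u)$ be the minimum of $\operatorname{dist}(u,z)+h(z)$ over the frontier nodes $z$ that equal $u$ or are separated from $x$ by $u$. We keep $V(u)$ in the record of $u$.

Root the tree of blocks at $x$. Then $V(u)$ is the minimum of $\operatorname{dist}(u,v)+V(v)$ over the other nodes $v$ in the child blocks of $u$, and of $h(u)$ if $u$ is on the frontier. The same formula at $x$ gives $F(x)$ and a locally optimal move.

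Suppose that a move to $x'$ changes $H$ to $H'$, and that $u$ is more than $d+\gamma$ hops from $x'$. No two components of $H-u$ are joined in $H'-u$. Otherwise $u$ would lie on a cycle with a new edge, and would be within $d+\gamma$ hops of $x'$. Every changed node is connected to $x'$, and hence to $x$, without passing through $u$. The part of the graph that $u$ cuts off is therefore unchanged, and so is $V(u)$.

The remaining values are recomputed from the formula, in order of decreasing hop distance from $x'$. Every block containing such a node lies within $\gamma$ hops of it. These blocks are therefore visible, and they contain the cheapest paths between their own nodes. □

### 6.2. Three possible horizons

We can now classify families of problem spaces. We assume that a family is closed under taking minors, that is, under deleting nodes and edges and contracting edges. We also assume that attaching a new leaf, or dead end, keeps a graph in the family.

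**Theorem 5.** *Let $\mathcal C$ be a class of graphs that contains a single edge and is closed under taking minors and attaching leaves. Fix $d$, and let $s$ and $w$ be sufficiently large constant multiples of $\log n$. The least horizon of a correct problem solver for $\mathcal C$, whether deterministic or randomized, is*

*(i) bounded, if the cycles in $\mathcal C$ have bounded length;*

*(ii) $n^{1/2}$ up to polylogarithmic factors, if they do not, but some planar graph is missing from $\mathcal C$;*

*(iii) $n^{2/3}$ up to polylogarithmic factors, if $\mathcal C$ contains every planar graph.*

**Proof.** Case (i) is Theorem 4. In case (ii), $\mathcal C$ contains every cycle, and hence every connected graph with exactly one cycle. Theorem 1 gives the lower bound. Robertson and Seymour [13] proved that the graphs excluding a fixed planar minor have bounded treewidth, so Theorem 3(iii) gives the upper bound. Case (iii) follows from Theorems 2 and 3(ii). □

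## 7. Search with Random Access

An algorithm that reaches its records by following edges needs at least $r$ steps to look $r$ hops away. For such algorithms, Theorems 1 and 2 are also bounds on the worst-case time per move. An algorithm with a global data structure escapes these theorems, but it still cannot work in constant time.

We use the bound of Fredman and Saks [14], as stated and reproved in [15]. Consider a data structure for edge insertions and connectivity queries on $N$ vertices, with cells of $O(\log N)$ bits. If every operation accesses at most $t$ cells, then $t=\Omega(\log N/\log\log N)$.

**Theorem 6.** *Let $d=1$. Suppose that a deterministic problem solver is shown the edges and neighbors of its current node, and has random access to an unlimited memory of $O(\log n)$-bit cells. If it is correct on all graphs of maximum degree four with polynomially bounded costs and an admissible heuristic, then some move requires $\Omega(\log n/\log\log n)$ memory accesses.*

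**Proof.** We simulate up to $N^2$ insertions, revealing each node's remaining edges when it is expanded. Let $U=10N^3$, which exceeds the number of unit edges used below.

Represent each vertex by a unit-cost path of $N^2+1$ nodes. Concatenate these paths by edges of cost $4U$, and end with one more such edge to a new node, the *lure*. All these nodes have heuristic value zero. To every node of every vertex path, attach by a unit edge a *port* of heuristic value $6U$. Started at the first node, the problem solver walks to the lure. Its memory at that point does not depend on the operations, and serves as the initial state.

To insert an edge $uv$, reveal an edge of cost $U$ from the lure to an unused port of $u$. This move has value at most $7U$, and retreat has value at least $10U$. From that port, reveal a unit edge to an unused port of $v$, which is then the unique nearest port. From there, reveal an edge of cost $4U$ to a new lure. All three moves are forced.

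To ask whether $u$ and $v$ are connected, lead the problem solver to an unused port of $v$ in the same way. There, reveal a unit edge to a new node $\tau$ with $h(\tau)=4U$, and an edge of cost $4U$ to a new lure. The lure is better by one. From the lure, reveal an edge of cost $U$ to an unused port of $u$. This move has value at most $7U$, and retreat has value above $8U$. At this port, reveal a unit edge to a new node $\delta$ with $h(\delta)=5U$.

If $u$ and $v$ are connected, $\tau$ can be reached by unit edges, and its estimate is below $5U$. Otherwise every path to $\tau$ uses an edge of cost $4U$, and its estimate is at least $8U$. The problem solver therefore moves to $\delta$ exactly when $u$ and $v$ are not connected. Attaching the goal to $\delta$ by an edge of cost $6U$ completes a problem with an admissible heuristic. After the query, we restore the cells that it changed.

Each operation uses at most four moves and a constant number of counters, and $n=O(N^3)$. The connectivity bound gives the result. □

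## 8. Conclusions

The local optimality of RTA\* extends with a constant horizon to graphs whose cycles are short. Among classes closed under taking minors and attaching leaves, it extends no further with logarithmic records and register. Up to polylogarithmic factors, one long cycle raises the required horizon to $n^{1/2}$, planar graphs raise it to $n^{2/3}$, and Landmark-RTA\* shows that no undirected graph requires more.

These results concern exact decisions in the worst case. The upper bounds limit horizon and memory, and make no claim about running time. It remains to close the polylogarithmic gaps, and to determine the horizon needed for approximately optimal decisions.
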